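# What nearly isometric heads identify in the hidden layers of a classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The penultimate layer of a softmax classifier is identifiable up to an invertible matrix $A$. We ask what becomes of $A$ at an earlier layer, when the head connecting the two layers is locally almost an isometry. If the head widens by even one coordinate, the indeterminacy becomes **fully nonlinear**, and we determine it exactly. A diffeomorphism of convex latent domains survives as the distortion of the heads tends to zero if and only if its singular values satisfy the product inequalities imposed by those of $A$. This gives a closed formula for the least condition number of $A$ that produces a given diffeomorphism. It also shows that the near-identifiability bound of Nelson et al. (2026) does not extend to hidden layers of classifiers, even up to affine maps. Two global minimizers with smooth, injective, arbitrarily nearly isometric heads can have almost uncorrelated hidden representations.

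## 1 Introduction

Roeder et al. (2021) showed that two classifiers with the same predictions have, under a diversity condition, penultimate representations related by an invertible matrix $A$. Nelson et al. (2026) showed how identifiability can pass to earlier layers. If two networks have equal outputs, convex latent supports and injective, locally $(1+L)$-bi-Lipschitz heads, their latents agree up to a rigid motion and an error of order $\sqrt L$.

Nelson et al. combine these results to treat hidden layers of classifiers and next-token predictors. That step leaves a gap, because their theorem requires equal outputs and the classifier supplies equality only up to $A$. This raises our question: *what does $A$ become when it is pulled back through two nearly isometric heads?*

Suppose that the heads map $D$ coordinates to $D+k$. One might expect the answer to be nearly linear, or at least linear in all but $k$ directions. Both expectations fail for every $k\ge1$.

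- Theorem 1 characterizes, for every $A$, the latent transformations that remain possible as $L\to0$.
- Theorem 2 finds the least condition number of $A$ needed for a given transformation. The number $k$ enters only through the distortion of volume.
- Theorem 3 realizes these transformations between global minimizers of the cross-entropy.

The main work is geometric. We construct a smooth embedded submanifold, of codimension as low as one, that is intrinsically almost flat both before and after $A$ is applied. The correspondence between its two flat coordinate systems is prescribed up to a small uniform error.

## 2 Related work

**Identifiability of representations.** Marconato et al. (2025) and Nielsen et al. (2025) refine the linear identifiability of the penultimate layer. Horan et al. (2021), Buchholz & Schölkopf (2024) and Nelson et al. (2026) identify latents through exactly or nearly isometric decoders. In their arguments, both decoders are measured in the same output metric. Here the two metrics differ by $A$. The radial rotation in our example is a classical counterexample in nonlinear ICA (Hyvärinen & Pajunen, 1999). We show that it is compatible with nearly isometric heads.

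**Flexibility of isometric embeddings.** Our method is convex integration (Nash, 1954; Kuiper, 1955; Gromov, 1986). The closest result we know is by D'Ambra & Datta (2008), who construct Lipschitz maps inducing two prescribed metrics almost everywhere. Their rank hypothesis requires target dimension at least $4D$. We allow an arbitrarily small metric error and a uniformly small reparametrization. In return we obtain smooth embeddings in dimension $D+1$, under a necessary and sufficient condition.

Product inequalities for singular values also describe relaxed constraints in elasticity (Dacorogna & Tanteri, 2001; DeSimone & Dolzmann, 2002). Our wall construction is in the spirit of holonomic approximation (Eliashberg & Mishachev, 2002).

## 3 Indeterminacy theory

Throughout, $N=D+k$ with $D,k\ge1$. The invertible $N\times N$ matrix $A$ has singular values $a_1\ge\dots\ge a_N$ and condition number $\kappa(A)=a_1/a_N$. We write $\nabla$ for the Jacobian and use the operator norm for matrices. Proofs are in the appendix.

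### 3.1 Pulling back the linear indeterminacy

**Definition 1.** A *latent domain* is a nonempty bounded open convex set $\Omega\subset\mathbb R^D$. A *head* is a continuous injection $g:\overline\Omega\to\mathbb R^N$ that is a $C^\infty$ immersion on $\Omega$. It is an *$L$-head* if all singular values of $\nabla g$ lie strictly between $(1+L)^{-1}$ and $1+L$.

In particular, an $L$-head is locally $(1+L)$-bi-Lipschitz on $\Omega$.

**Definition 2.** A *transition* is a homeomorphism $T:\overline\Omega\to\overline{\Omega'}$ that restricts to a $C^\infty$ diffeomorphism of latent domains. It is *$(A,L)$-realizable* if there are $L$-heads $g$ on $\Omega$ and $g'$ on $\Omega'$ with
$$g'\circ T=Ag .$$
A transition belongs to $\mathcal T_A$ if, for every $L>0$, it is a uniform limit of $(A,L)$-realizable transitions between the same domains.

**Intuition.** The map $T$ takes the hidden representation of one training run to that of another. The class $\mathcal T_A$ consists of the ambiguities that no positive bound on the distortion of the heads can remove.

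**Connection with prior results.** For $A=I$, the argument of Nelson et al. puts every realizable $T$ within $c_D\sqrt{2L+L^2}\operatorname{diam}\Omega$ of a rigid motion. In the excluded case $k=0$, each head is itself nearly rigid (John, 1961), so $\mathcal T_A$ contains only affine maps.

Smooth heads that are exact local isometries are also restrictive. Their second derivatives are normal to their images, so differentiating $g'\circ T=Ag$ twice gives $\nabla^2T=(\nabla g')^\top A\,\nabla^2g$. At each point, the values of $\nabla^2T$ then span at most $k$ dimensions. No such restriction holds in the limit $L\to0$.

**Theorem 1.** *A transition $T_0$ belongs to $\mathcal T_A$ if and only if, at every point of $\Omega$, the singular values $\sigma_1\ge\dots\ge\sigma_D$ of $\nabla T_0$ satisfy*
$$\sigma_1\cdots\sigma_j\le a_1\cdots a_j,\qquad \sigma_{D-j+1}\cdots\sigma_D\ge a_{N-j+1}\cdots a_N\qquad(1\le j\le D).\tag{1}$$
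*Moreover, suppose that (1) holds, that $L,\eta>0$, and that $h$ is any head on $\Omega$ with bounded Jacobian. Then there are $\beta>0$ and an $(A,L)$-realizable $T$, with first head $g$, such that*
$$\|T-T_0\|_\infty<\eta,\qquad \|g/\beta-h\|_\infty<\eta .$$

**Intuition.** Condition (1) says that $T_0$ stretches or shrinks $j$-dimensional volumes no more than $A$ can. A head can fold so that its tangent plane meets $A$ in a different orientation at each point. Folding on many scales produces every deformation that these inequalities allow.

**Remark.** If $A$ is not a multiple of an orthogonal matrix, the dilation by $|\det A|^{1/N}$ satisfies (1) strictly. Hence $\mathcal T_A$ contains every transition that is $C^1$-close to this dilation.

### 3.2 What remains identifiable

For a bi-Lipschitz transition $T_0$, let $\sigma_+=\sup\sigma_1$ and $\sigma_-=\inf\sigma_D$. Let $J_+$ and $J_-$ be the supremum and infimum of $|\det\nabla T_0|$.

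**Theorem 2.** *For every bi-Lipschitz transition $T_0$,*
$$\min\{\kappa(A):T_0\in\mathcal T_A\}=\max\left\{\frac{\sigma_+}{\sigma_-},\ \Big(\frac{J_+}{J_-}\Big)^{1/k}\right\}.$$

**Intuition.** Without a bound on $A$, every bi-Lipschitz transition occurs. With a bound, the only further benefit of small $k$ is control of volume: corresponding latent log-densities differ by a function of oscillation at most $k\log\kappa(A)$.

For a volume-preserving map, one extra coordinate does as much harm as any number. For example, if its singular values lie in $[2^{-1/2},2^{1/2}]$, it occurs with $k=1$ and $\kappa(A)\le2$, in every dimension.

### 3.3 From geometry to statistical non-identifiability

Consider inputs $x\in\Omega$, labels $y\in\{0,\dots,N\}$, and the cross-entropy loss for
$$q(y\mid x)\propto\exp\langle g(f(x)),\mathbf t(y)\rangle .$$
The encoder $f$ is a transition from $\Omega$ to any latent domain, and $g$ is an $L$-head on that domain. The vectors $\mathbf t(0),\dots,\mathbf t(N)\in\mathbb R^N$ are affinely independent, which is the diversity condition of Roeder et al.

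**Theorem 3.** *Let $T_0\in\mathcal T_A$ and $L,\eta>0$, and let $h$ be a head with bounded Jacobian. There is a head $\tilde h$ with $\|\tilde h-h\|_\infty<\eta$ and the following property. For any input distribution, and labels drawn with logits $(0,\tilde h(x))$, the expected loss has two global minimizers whose encoders are the identity and a map $T$ with $\|T-T_0\|_\infty<\eta$. Their penultimate layers differ by $A$.*

**Intuition.** The task itself can be ordinary. With $h$ linear, its label probabilities are uniformly close to those of a multinomial logistic regression.

**Example.** Let $D$ be even, let $Z$ be uniform on the unit ball of $\mathbb C^{D/2}=\mathbb R^D$, and set
$$T_0(z)=e^{2\pi i|z|^{D+2}}z .$$
By Theorem 2, $T_0\in\mathcal T_A$ for some $A$, already with $k=1$. The vectors $Z$ and $T_0(Z)$ have the same centred law. Their cross-covariance is the matrix of multiplication by
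$$\int_0^1r^{D+1}e^{2\pi ir^{D+2}}\,dr=0 .$$
Every affine map $\ell$ therefore satisfies $\mathbb E|T_0(Z)-\ell(Z)|^2\ge D/(D+2)\ge1/2$.

Take $\eta=0.007$ in Theorem 3. For **every** $L>0$, we obtain a task whose hidden layer is not $0.7$-nearly identifiable up to affine maps, even in $L^2$. By comparison, the bound for equal outputs tends to zero with $L$. No affine post-processing of the first representation, including whitening and ICA, recovers the second.

## 4 Discussion

Nearly isometric heads carry rigid identifiability back to a hidden layer, but widening heads do not carry linear identifiability back. The equal-output theorem of Nelson et al. is unaffected. To extend it to classifiers, one must also constrain the unembedding or the way the head bends.

**Limitations & future work.** Our results concern the function class, and we make no claim about a fixed architecture or about which minimizers training finds. The heads we construct are highly curved and have small images, which a large unembedding compensates for. They are smooth on the open domain and Lipschitz up to its boundary.

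The task in Theorem 3 depends on $L$ and $T_0$. Dependence on $T_0$ is unavoidable when $A$ is fixed, since for a fixed $g$ the equal-output theorem nearly determines $T$ up to a rigid motion. We leave open the quantitative effect of a curvature bound, and the case of exactly isometric $C^1$ heads.

## A Appendix

### A.1 Theory roadmap

- Appendix A.2 proves necessity in Theorem 1.
- Appendix A.3 turns (1) into a continuous family of frames.
- Appendix A.4 develops perturbations that keep a head injective.
- Appendix A.5 proves sufficiency by folding one direction at a time.
- Appendix A.6 deduces Theorems 2 and 3.

Besides Cauchy interlacing and the Brouwer degree, we use three classical facts.

**Weak continuity of minors** (Dacorogna, 2008, Ch. 8). If $T_n\to T$ uniformly on a bounded open set, with uniformly bounded Jacobians, then every minor of $\nabla T_n$ converges weak-* in $L^\infty$ to the corresponding minor of $\nabla T$.

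**Schur–Horn theorem** (Horn, 1954a). Suppose that $d\in\mathbb R^N$ is majorized by $\alpha$: their sums agree, and any $j$ entries of $d$ sum to at most the $j$ largest of $\alpha$. Then $d$ is the diagonal of a real symmetric matrix with spectrum $\alpha$.

**Rellich's theorem** (Kato, 1966, Ch. II, §6). A real analytic path of real symmetric matrices has a real analytic orthonormal eigenbasis.

### A.2 Necessity in Theorem 1

If $g'\circ T=Ag$, then $\nabla T=(\nabla g')^{+}A\nabla g$, where $+$ denotes the pseudoinverse. Taking exterior powers, and then exchanging the heads, gives
$$\|\wedge^j\nabla T\|\le(1+L)^{2j}\|\wedge^jA\|,\qquad \|\wedge^j\nabla (T^{-1})\|\le(1+L)^{2j}\|\wedge^jA^{-1}\| .$$

Let $T_n\to T_0$ uniformly, with $T_n$ being $(A,1/n)$-realizable. By convexity of the domains, the maps $T_n$ and $T_n^{-1}$ are uniformly Lipschitz. Hence $T_n^{-1}\to T_0^{-1}$ uniformly as well.

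Weak continuity of minors and weak-* lower semicontinuity of the $L^\infty$ norm give both bounds for $T_0$ with $L=0$. They hold everywhere by continuity. Since $\|\wedge^jF\|$ is the product of the $j$ largest singular values of $F$, they are exactly (1). ∎

### A.3 Frames with prescribed stretches

Put $\alpha_i=\log a_i$. Let $\mathcal P$ be the set of $x\in\mathbb R^D$ such that, for $1\le j\le D$, every sum of $j$ coordinates lies strictly between $\alpha_{N-j+1}+\dots+\alpha_N$ and $\alpha_1+\dots+\alpha_j$. This set is open, convex and invariant under permutations.

For $U\in O(N)$ with columns $U_i$, define
$$r_i(U)=\operatorname{dist}\big(AU_i,\operatorname{span}(AU_1,\dots,AU_{i-1})\big).$$
The pointwise form of the next lemma is due to Horn (1954b). We need continuous dependence on $x$.

**Lemma A.1.** *If the $a_i$ are distinct, there is a continuous map $U:\mathcal P\to O(N)$ with $r_{i+1}(U(x))=e^{x_i}$ for $1\le i\le D$.*

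*Proof.* Set $\lambda^{(N)}=\alpha$. Let $\mathcal G$ be the nonempty open convex set of arrays $(\lambda^{(1)},\dots,\lambda^{(N-1)})$, with $\lambda^{(l)}\in\mathbb R^l$, satisfying
$$\lambda^{(l+1)}_i>\lambda^{(l)}_i>\lambda^{(l+1)}_{i+1}.$$
Define an affine surjection onto $\mathbb R^D$ by $\pi(\lambda)_i=\sum_p\lambda^{(i+1)}_p-\sum_p\lambda^{(i)}_p$.

For $x\in\mathcal P$, put $c=(\sum\alpha_i-\sum x_i)/k$. We claim that $(c,x_1,\dots,x_D,c,\dots,c)\in\mathbb R^N$ is majorized by $\alpha$. We must check that
$$\textstyle\sum_{i\in I}x_i+lc\le\alpha_1+\dots+\alpha_{|I|+l}\qquad(0\le l\le k).$$
The right side is concave in $l$, so the endpoints suffice. The case $l=0$ is the upper inequality for $I$. The case $l=k$ is the lower inequality for its complement.

The Schur–Horn theorem now supplies a symmetric matrix with this diagonal. The spectra of its leading blocks form an array in $\overline{\mathcal G}$ that $\pi$ maps to $x$. Thus $\mathcal P\subset\operatorname{int}\pi(\overline{\mathcal G})=\pi(\mathcal G)$. Patching local affine sections with a partition of unity gives a continuous $\lambda:\mathcal P\to\mathcal G$ with $\pi(\lambda(x))=x$.

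The numbers $\mu^{(l)}_i=\exp(2\lambda^{(l)}_i(x))$ also interlace strictly. Starting from $S_1=(\mu^{(1)}_1)$, we build continuous symmetric matrices $S_l(x)$ with spectrum $\mu^{(l)}$, each the leading block of the next.

Since the spectrum is simple and $\mathcal P$ is convex, we can write $S_l=Q\operatorname{diag}(\mu^{(l)})Q^\top$ with $Q$ orthogonal and continuous. Border $S_l$ with the column $Qv$ and the corner entry $\sum_p\mu^{(l+1)}_p-\sum_p\mu^{(l)}_p$, where $v_i>0$ and
$$v_i^2=-\frac{\prod_p(\mu^{(l)}_i-\mu^{(l+1)}_p)}{\prod_{p\ne i}(\mu^{(l)}_i-\mu^{(l)}_p)} .$$
Interlacing makes the right side positive. The resulting characteristic polynomial agrees with $\prod_p(t-\mu^{(l+1)}_p)$ in its two leading coefficients and at the $l$ points $\mu^{(l)}_i$, so they are equal.

Finally, $S_N$ has the same simple spectrum as $A^\top A$. Hence $S_N=U^\top A^\top AU$ with $U$ orthogonal and continuous, and $r_{i+1}(U)^2=\det S_{i+1}/\det S_i=e^{2x_i}$. ∎

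### A.4 Perturbations that preserve injectivity

We perturb the head and the transition together. A map $u=(g,T):\overline\Omega\to\mathbb R^N\times\mathbb R^D$ is *admissible* if it is continuous, it is smooth on $\Omega$, and $g$ is a head. A matrix $X=\binom GF\in\mathbb R^{(N+D)\times D}$ is *regular* if $G$ is injective.

We say that $u$ *can be modified* to have a property if admissible maps with that property, equal to $u$ on $\partial\Omega$, exist arbitrarily uniformly close to $u$.

We may perform countably many modifications in succession, provided their supports are compact and locally finite in $\Omega$ and their uniform norms are summable. The limit is continuous, and it is smooth on $\Omega$. It is admissible because any two points are affected by only finitely many steps.

**Lemma A.2.** *Let $u$ be admissible and $K\subset\Omega$ compact. For $z\in K$, let $\mathcal C(z)$ be a compact convex set of regular matrices that contains $\nabla u(z)$ and depends continuously on $z$. Let $\phi_n$ be smooth and supported in $K$, with*
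$$\|\phi_n\|_\infty\to0,\qquad \sup_{z\in K}\operatorname{dist}\big(\nabla(u+\phi_n)(z),\mathcal C(z)\big)\to0 .$$
*Then $u+\phi_n$ is admissible for large $n$.*

*Proof.* Its first component $g_n$ is an immersion for large $n$, by compactness. Suppose that $g_n(x_n)=g_n(y_n)$ with $x_n\ne y_n$ along a subsequence. One of the two points lies in $K$, so we may assume $x_n\to x\in K$ and $y_n\to y\in\overline\Omega$. Injectivity of $g$ gives $y=x$.

By convexity of $\mathcal C(x)$, the average of $\nabla(u+\phi_n)$ over the segment $[x_n,y_n]$ approaches $\mathcal C(x)$. It is therefore regular for large $n$. But its upper block annihilates $x_n-y_n$, a contradiction. ∎

The next lemma moves the Jacobian along any prescribed path. It reaches the end of the path on thin walls that cut the domain into small cells.

**Lemma A.3 (Walls).** *Let $u$ be admissible. Let $\Gamma$ map $\Omega\times[0,1]$ continuously to regular matrices, with $\Gamma(z,0)=\nabla u(z)$. Let $\eta:\Omega\to(0,\infty)$ be any function. Then $u$ can be modified to a map $u'$ for which there are:*

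- *a locally finite family of disjoint open cells $W\Subset\Omega$, whose closures cover $\Omega$, with marked points $z_W\in\Omega$;*
- *a continuous $s:\Omega\to[0,1]$, equal to $1$ on every $\partial W$;*

*such that, for all $z\in\overline W$,*
$$|z-z_W|<\eta(z_W),\qquad\|\nabla u'(z)-\Gamma(z_W,s(z))\|<\eta(z_W).$$

*Proof. Step 1: one wall.* Fix open balls $B\Subset B'\Subset\Omega$ and $\rho>0$. We construct a modification $u'$ and a continuous $\tau:\Omega\to[0,1]$, with $u'-u$ and $\tau$ compactly supported in $B'$, and an open set $E$, such that
$$B\subset E\Subset B',\qquad \tau=1\text{ on }\partial E,\qquad\|\nabla u'-\Gamma(\cdot,\tau)\|<\rho .$$

Shrink $\rho$ so that all matrices within $2\rho$ of $\Gamma(\overline{B'}\times[0,1])$ are regular. Write $\operatorname{clip}$ for truncation to $[0,1]$. On $\overline{B'}\times[0,1]$, approximate $\Gamma$ within $\rho/2$ by a staircase
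$$\nabla u(z)+\sum_{l=1}^M\operatorname{clip}(Mt-l+1)\,b_l(z)\xi_l^\top,$$
with smooth $b_l$ and coordinate vectors $\xi_l$. To obtain it, subdivide time finely, smooth the increments in $z$, and add them one column at a time.

Start with $E_0=B$ and $V_0=B'$. At stage $l$ we have an open set $E_{l-1}\Subset B'$ and an open neighbourhood $V_{l-1}\subset B'$ of its boundary. Cover $\partial E_{l-1}$ by finitely many open polytopes, compactly contained in $V_{l-1}$ and homothetic to
$$\{z:|\xi_l\cdot z|+\varepsilon\|z\|_1<1\}.$$
Let $E_l$ be their union with $E_{l-1}$. Then $\partial E_l$ lies in the union of their facets. Each facet lies in a hyperplane $\{\xi\cdot z=c\}$ with $|\xi-\xi_l|\le\varepsilon\sqrt D$.

Fix a bounded smooth $\psi:\mathbb R\to\mathbb R$ with $0\le\psi'\le1$ and $\psi'=1$ near $0$. Start with $\tau_l=0$ and treat the facets in turn. For each, take a smooth cutoff $0\le\chi\le1$, compactly supported in $V_{l-1}$ and equal to $1$ near the facet. Add
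$$n^{-1}\chi\,(1-\tau_l)\,\psi\big(n(\xi\cdot z-c)\big)\,b_l$$
to the current map. Then add $\chi\,(1-\tau_l)\,\psi'(n(\xi\cdot z-c))$ to $\tau_l$. This keeps $\tau_l$ smooth with values in $[0,1]$, never decreases it, and makes it $1$ near the facet.

At each facet, the Jacobian changes by the increment of $\tau_l$ times $b_l\xi^\top$, up to $O(1/n)$. The increments are nonnegative and sum to at most $1$. Replacing every $\xi$ by $\xi_l$ therefore costs at most $\varepsilon\sqrt D\,\|b_l\|_\infty$, whatever the number of facets. Choose $\varepsilon$ small, and then each successive $n$ large. Throughout the stage, the accumulated change is then within $\rho/(2M)$ of $\tau_lb_l\xi_l^\top$. End the stage by taking for $V_l$ an open neighbourhood of $\partial E_l$ on which $\tau_l=1$.

On $V_{l-1}$ we have $\tau_1=\dots=\tau_{l-1}=1$. At each facet, the segment from the current Jacobian to its sum with $\chi(1-\tau_l)b_l\xi^\top$ thus stays within $\rho$ of $\Gamma(z,[0,1])$. Lemma A.2, applied with this segment, preserves admissibility for large $n$.

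Set $E=E_M$ and $\tau=M^{-1}\sum_l\tau_l$. The same nesting gives $\operatorname{clip}(M\tau-l+1)=\tau_l$, which completes Step 1.

*Step 2: all walls.* Choose a locally finite family of balls $B_i'\Subset\Omega$, balls $B_i\Subset B_i'$ covering $\Omega$, and points $z_i$, such that on $\overline{B_i'}\times[0,1]$,
$$|z-z_i|<\eta(z_i),\qquad\|\Gamma(z,t)-\Gamma(z_i,t)\|<\eta(z_i)/2 .$$
Choose a continuous $\rho(z)>0$ that is less than $\eta(z_i)/2$ on each $\overline{B_i'}$. Require it also to be less than the distance from $\Gamma(z,[0,1])$ to the non-regular matrices.

Start with $u_0=u$ and $s_0=0$, and write $R_i=\nabla u_i-\Gamma(\cdot,s_i)$. Apply Step 1 to $u_{i-1}$, the balls $B_i\Subset B_i'$, and the paths
$$t\mapsto\Gamma\big(z,s_{i-1}(z)+t(1-s_{i-1}(z))\big)+R_{i-1}(z),$$
with tolerance $2^{-i}\min_{\overline{B_i'}}\rho$. This yields $u_i$, a set $E^i$ and a function $\tau$. Put $s_i=s_{i-1}+\tau(1-s_{i-1})$. Inductively $\|R_i\|\le(1-2^{-i})\rho$, so all these paths are regular.

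Let $u'$ and $s$ be the limits. Then $s=1$ on every $\partial E^i$. Take as cells the nonempty sets $E^i\setminus\bigcup_{l<i}\overline{E^l}$, marked by $z_i$. Their boundaries lie in the closed nowhere dense set $\bigcup_i\partial E^i$, and they cover its complement. By local finiteness, their closures cover $\Omega$. ∎

Walls let us make continuous choices by checking one path at a time.

**Lemma A.4 (Continuous choice).** *Let $u$ be admissible, $Y$ a metric space, and $\mathcal O\subset\mathbb R^{(N+D)\times D}\times Y$ open. Fix $z_0\in\Omega$ and $y_0\in Y$. Suppose that for every $z\in\Omega$ there is a path $y_z:[0,1]\to Y$ with $y_z(1)=y_0$ and*
$$\big(\nabla u((1-t)z+tz_0),\,y_z(t)\big)\in\mathcal O\qquad(0\le t\le1).$$
*Then $u$ can be modified to a map $u'$ with $(\nabla u',y)\in\mathcal O$ everywhere, for some continuous $y:\Omega\to Y$.*

*Proof.* Let $\Gamma(z,t)=\nabla u((1-t)z+tz_0)$. By compactness, choose $\eta(z)$ so that $(X,y_z(t))\in\mathcal O$ whenever $\|X-\Gamma(z,t)\|<\eta(z)$. Apply Lemma A.3 and set $y=y_{z_W}\circ s$ on $\overline W$. All these definitions equal $y_0$ on the cell boundaries, so $y$ is continuous. ∎

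The last tool is the basic corrugation of Gromov (1986), in a form that preserves injectivity.

**Lemma A.5 (Replacing a chord by a path).** *Let $u$ be admissible, $V\Subset\Omega$ open, $\xi$ a unit vector, and $\gamma:[0,1]\to\mathbb R^{N+D}$ continuous. Suppose that all matrices within $\eta$ of $X+\operatorname{conv}(\gamma)\xi^\top$ are regular. Let $s:\overline V\to[0,1]$ be continuous and equal to $1$ on $\partial V$, with*
$$\big\|\nabla u-X-\big((1-s)\gamma(0)+s\gamma(1)\big)\xi^\top\big\|<\eta\quad\text{on }\overline V .$$
*Then $u$ can be modified on a compact subset of $V$ so that $\|\nabla u'-X-\gamma(s')\xi^\top\|<\eta$ on $\overline V$, for some continuous $s':\overline V\to[0,1]$ equal to $1$ on $\partial V$.*

*Proof.* By compactness, the assumed inequality holds with $\eta-3\varepsilon$ for some $\varepsilon>0$. Define
$$\lambda(z,t)=\operatorname{clip}\big(1+M(s(z)-2\operatorname{dist}(t,\mathbb Z))\big).$$
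For large $M$, the mean $\bar\gamma(z)=\int_0^1\gamma(\lambda(z,t))\,dt$ is within $\varepsilon$ of $(1-s)\gamma(0)+s\gamma(1)$.

The continuous function $\gamma(\lambda(z,t))-\bar\gamma(z)$ is periodic with mean zero in $t$, and vanishes for $z\in\partial V$. By cutting off and mollifying, approximate it within $\varepsilon$ by a smooth periodic $c(z,t)$ with mean zero and compact support in $V$. Add
$$\phi_n(z)=n^{-1}\int_0^{n\xi\cdot z}c(z,t)\,dt$$
to $u$. Then $\phi_n=O(1/n)$ and $\nabla\phi_n=c(z,n\xi\cdot z)\xi^\top+O(1/n)$.

For large $n$, the estimate holds with $s'(z)=\lambda(z,n\xi\cdot z)$. Lemma A.2 applies with $\mathcal C(z)=\nabla u(z)+\operatorname{conv}(c(z,\cdot))\xi^\top$. ∎

### A.5 Sufficiency in Theorem 1

**Assumption summary.** Until the last paragraph of this subsection, the $a_i$ are distinct and $T_0$ satisfies (1) strictly.

For $0\le j\le D$, let $\mathcal M_j$ be the set of triples $m=(F,O,U)$, with $F\in\mathbb R^{D\times D}$, $O=(o_1,\dots,o_D)\in O(D)$ and $U\in O(N)$, such that:

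- $\langle Fo_i,Fo_l\rangle=\langle AU_i,AU_l\rangle$ for $i,l\le j$;
- for $i>j$, the vector $Fo_i$ has length $r_{i+1}(U)$ and is orthogonal to every other $Fo_l$.

Put $G(m)=\sum_{i\le j}U_io_i^\top$ and $X(m)=\binom{G(m)}F$. Thus $G(m)=0$ on $\mathcal M_0$, whereas on $\mathcal M_D$,
$$G^\top G=I,\qquad (AG)^\top AG=F^\top F.\tag{2}$$

Fix $\delta>0$. A *$j$-solution* is an admissible $u$ with $\|\nabla u-X(m)\|<\delta$ everywhere, for some continuous $m:\Omega\to\mathcal M_j$.

**Lemma A.6.** *If $\beta>0$ and $\beta\sup\|\nabla h\|<\delta/2$, then $(\beta h,T_0)$ can be modified to a $0$-solution.*

*Proof.* Let $\mathcal F$ be the open set of invertible matrices whose log singular values lie in $\mathcal P$. It contains all values of $\nabla T_0$. Fix $z_0\in\Omega$ and a ball in $\mathcal F$ about $\nabla T_0(z_0)$ of radius less than $\delta/4$. In this ball choose $F_0$ with distinct singular values, and fix an orthonormal eigenbasis $O_0$ of $F_0^\top F_0$.

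For each $z$, there is a polynomial path $F(t)\in\mathcal F$ that ends at $F_0$ and stays within $\delta/2$ of $\nabla T_0((1-t)z+tz_0)$. Indeed, we can move the end of the latter path inside the ball and then approximate uniformly with the endpoint fixed.

Rellich's theorem gives a continuous orthonormal eigenbasis $O(t)$ of $F(t)^\top F(t)$. After a constant signed permutation, $O(1)=O_0$. Put $x_i(t)=\log|F(t)o_i(t)|$. By Lemma A.1, $(F(t),O(t),U(x(t)))$ is a path in $\mathcal M_0$ whose endpoint does not depend on $z$. Apply Lemma A.4 with $Y=\mathcal M_0$ and $\mathcal O=\{(X,m):\|X-X(m)\|<\delta\}$. ∎

**The folding circle.** Let $1\le j\le D$ and $m=(F,O,U)\in\mathcal M_{j-1}$. For an angle $\theta$, let $U^\theta$ be $U$ with columns $j$ and $j+1$ rotated by $\theta$. Its $j$th column is
$$w_\theta=\cos\theta\,U_j+\sin\theta\,U_{j+1}.$$

Let $S=\operatorname{span}(AU_i:i<j)$ and $q(w)=\operatorname{dist}(Aw,S)$. The assignment $AU_i\mapsto Fo_i$, for $i<j$, defines a linear isometry on $S$. Let $\Lambda w$ be the image under this isometry of the orthogonal projection of $Aw$ onto $S$.

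With $e=Fo_j/|Fo_j|$, define
$$F^\theta o_j=\Lambda w_\theta+q(w_\theta)e,\qquad F^\theta o_i=Fo_i\quad(i\ne j).$$
Then $m^\theta=(F^\theta,O,U^\theta)$ lies in $\mathcal M_j$. The first defining condition holds by construction. The second holds because $F^\theta o_j\in\operatorname{span}(Fo_1,\dots,Fo_j)$ and the rotation leaves $r_i$ unchanged for $i\ge j+2$.

The map $(m,\theta)\mapsto m^\theta$ is continuous, and
$$X(m^\theta)=X(m)+b(\theta)o_j^\top,\qquad b(\theta)=\Big(w_\theta,\ \Lambda w_\theta+\big(q(w_\theta)-r_{j+1}(U)\big)e\Big).\tag{3}$$
The number $r_{j+1}(U)=\min_tq(U_{j+1}+tU_j)$ lies between $\min_\theta q(w_\theta)$ and $q(U_{j+1})$. Hence $q(w_{\theta^*})=r_{j+1}(U)$ for some $\theta^*$, and then
$$b(\theta^*+\pi)=-b(\theta^*).\tag{4}$$

So $X(m)$ is the midpoint of two matrices of the next level, which describe the two sides of a fold. We round off the fold along the circle $b$, taking care to keep the head injective.

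**Lemma A.7 (Folding).** *Every $(j-1)$-solution can be modified to a $j$-solution.*

*Proof. Step 1: choosing an angle.* Let $X=\binom G{F'}$ be regular and $m\in\mathcal M_{j-1}$. Since $G$ is injective, there are vectors $\nu\in\mathbb R^N$ with $G^\top\nu=o_j$. For each of them, put
$$H_\nu=\{(w,v)\in\mathbb R^N\times\mathbb R^D:\nu\cdot w>-1\}.$$
Every matrix in $X+H_\nu o_j^\top$ is regular. Indeed, if $(G+wo_j^\top)y=0$, pairing with $\nu$ gives $(1+\nu\cdot w)(o_j\cdot y)=0$. Hence $Gy=0$, and so $y=0$.

Call $\theta$ *visible* from $(X,m)$ if $b(\theta)\in H_\nu$ for some such $\nu$. This condition is open in $(X,m,\theta)$, since a solution $\nu$ can be continued to nearby $(G,o_j)$. For each $\nu$, the set $\{\theta:\nu\cdot w_\theta>-1\}$ is the whole circle or an arc of length greater than $\pi$. Any two such sets meet, so the visible angles form a nonempty connected set.

Along any path of pairs $(X,m)$, we can therefore choose a visible angle continuously, with any prescribed visible final value. To do so, use constant angles on short intervals. At each common endpoint, join consecutive choices through visible angles. By openness, each join can be spread over a short time interval.

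Now let $u$ be a $(j-1)$-solution with field $m(z)$. Apply this observation to $(\nabla u,m)$ along the segments ending at a fixed $z_0$, with a common final angle. Then use Lemma A.4 with $Y=\mathcal M_{j-1}\times\mathbb R/2\pi\mathbb Z$. The set $\mathcal O$ requires $X$ to be regular, $\|X-X(m)\|<\delta$, and $\theta$ to be visible. After this modification, we may assume that there is a continuous angle $\theta(z)$, visible from $(\nabla u(z),m(z))$ at every $z$.

*Step 2: two paths for each point.* Fix $\zeta\in\Omega$. Write $X=\nabla u(\zeta)$, with upper block $G$, and put $m=m(\zeta)$, $\theta_0=\theta(\zeta)$ and $\xi=o_j(\zeta)$. Define $\omega>0$ by
$$3\omega=\delta-\|X-X(m)\| .$$

Choose $\nu_1$ with $G^\top\nu_1=\xi$ and $b(\theta_0)\in H_{\nu_1}$. Its arc of angles contains $\theta^*$ or $\theta^*+\pi$. Relabel so that it contains $\theta^*$, and let $\vartheta_1:[\frac12,1]\to\mathbb R/2\pi\mathbb Z$ run within it from $\theta^*$ to $\theta_0$.

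Since $N>D$, there are arbitrarily small $p\in\mathbb R^N$ with $w_{\theta^*}+p\notin\operatorname{range}G$. Put $b^*=b(\theta^*)+(p,0)$ and
$$\gamma_1(t)=\begin{cases}2t\,b^*,&0\le t\le\frac12,\\ b(\vartheta_1(t))+(2-2t)(p,0),&\frac12\le t\le1.\end{cases}$$
Take $|p|<\omega$ small enough that $\gamma_1$ lies in $H_{\nu_1}$. This path runs from $0$ to $b(\theta_0)$.

By the choice of $p$, there is $\nu_2$ with $G^\top\nu_2=\xi$ and $\nu_2\cdot(w_{\theta^*}+p)=0$. Then
$$\nu_2\cdot\big(w_\theta+\cos(\theta-\theta^*)p\big)=\sin(\theta-\theta^*)\;\nu_2\cdot w_{\theta^*+\pi/2}.$$
This is nonnegative on one of the half-circles from $\theta^*+\pi$ to $\theta^*$. Let $\vartheta_2(t)$, for $0\le t\le1$, run along that half-circle, and put
$$\gamma_2(t)=b(\vartheta_2(t))+\cos(\vartheta_2(t)-\theta^*)(p,0).$$
This path lies in $H_{\nu_2}$. By (4), it runs from $-b^*$ to $b^*$.

Finally, choose $0<\eta(\zeta)<\omega$ so small that:

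- all matrices within $\eta(\zeta)$ of $X+\operatorname{conv}(\gamma_i)\xi^\top$ are regular, for $i=1,2$;
- $\|X(m(z)^{\theta(z)+\varphi})-X(m^{\theta_0+\varphi})\|<\omega$ for all angles $\varphi$ and all $z\in\Omega$ with $|z-\zeta|<\eta(\zeta)$.

None of these choices needs to be continuous in $\zeta$.

*Step 3: filling the cells.* Apply Lemma A.3 with this $\eta$ and
$$\Gamma(z,t)=\nabla u(z)+t\big(X(m(z)^{\theta(z)})-X(m(z))\big).$$
These matrices are regular by (3) and visibility.

Consider a cell $W$, with the notation of Step 2 at $\zeta=z_W$. On $\overline W$, the new Jacobian is within $\eta(\zeta)$ of $X+s\,b(\theta_0)\xi^\top$. The vector $s\,b(\theta_0)$ is the point of the chord of $\gamma_1$ with parameter $s$. Lemma A.5 replaces it by $\gamma_1(s_1)$, where $s_1=1$ on $\partial W$.

Let $V=\{z\in W:s_1(z)<\frac12\}$. On $\overline V$, the vector $\gamma_1(s_1)=2s_1b^*$ is the point of the chord of $\gamma_2$ with parameter $s_1+\frac12$. This parameter equals $1$ on $\partial V$. A second application of Lemma A.5 replaces the vector by $\gamma_2(s_2)$.

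Set $\vartheta=\vartheta_2(s_2)$ on $\overline V$ and $\vartheta=\vartheta_1(s_1)$ on $\overline W\setminus V$. Both equal $\theta^*$ on $\partial V$, so $\vartheta$ is continuous. It equals $\theta_0$ on $\partial W$. The final Jacobian is within $\eta(\zeta)+|p|<2\omega$ of
$$X+b(\vartheta)\xi^\top=X-X(m)+X(m^\vartheta).$$

Do this in every cell, call the resulting map $u'$, and define on $\overline W$
$$m'(z)=m(z)^{\theta(z)+\vartheta(z)-\theta_0}\in\mathcal M_j .$$
On each cell boundary this equals $m(z)^{\theta(z)}$, so $m'$ is continuous on $\Omega$. Moreover,
$$\|\nabla u'-X(m')\|<2\omega+\|X-X(m)\|+\omega=\delta .\qquad∎$$

**Proof of sufficiency.** By Lemma A.6 and $D$ applications of Lemma A.7, the map $(\beta h,T_0)$ can be modified to a $D$-solution $(g,T)$. Take the total modification smaller than $\eta\min(1,\beta)$. This gives both approximations in Theorem 1.

By (2), on $\mathcal M_D$ the matrices $G$ and $AGF^{-1}$ are isometries, and $\|F^{-1}\|\le\|A^{-1}\|$. Choose $\delta$ at the outset sufficiently small in terms of $A$ and $L$. Then $\nabla T$ is invertible everywhere, and all singular values of $\nabla g$ and $A\nabla g(\nabla T)^{-1}$ lie strictly between $(1+L)^{-1}$ and $1+L$.

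Since $T=T_0$ on $\partial\Omega$, the degree of $T$ is $\pm1$ over $\Omega'$ and $0$ outside $\overline{\Omega'}$. The determinant of $\nabla T$ has constant sign, so the absolute degree counts preimages. Thus $T(\Omega)$ is an open subset of $\overline{\Omega'}$, hence a subset of $\Omega'$, and every point of $\Omega'$ has exactly one preimage. It follows that $T$ is a transition. Both $g$ and $g'=Ag\circ T^{-1}$ are $L$-heads.

It remains to remove the assumptions of this subsection. Given $A$ and $T_0$ satisfying (1), let $\tilde A$ have the singular vectors of $A$ and the log singular values $\alpha_i+\varepsilon(N+1-2i)$. These are distinct. For $1\le j\le D$, the sum of the $j$ largest increases by $\varepsilon j(N-j)>0$, and the sum of the $j$ smallest decreases by the same amount. Hence (1) is strict for $\tilde A$. Apply the result with $\tilde A$ and $L/2$, and multiply the second head by $A\tilde A^{-1}$. For small $\varepsilon$, it is an $L$-head. ∎

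### A.6 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\kappa^*$ be the stated maximum. If $T_0\in\mathcal T_A$, the cases $j=1$ and $j=D$ of (1) give
$$\frac{\sigma_+}{\sigma_-}\le\kappa(A),\qquad \frac{J_+}{J_-}\le\frac{a_1\cdots a_D}{a_{k+1}\cdots a_N}=\frac{a_1\cdots a_k}{a_{D+1}\cdots a_N}\le\kappa(A)^k .$$
So $\kappa(A)\ge\kappa^*$.

For the converse, (1) is invariant under a common rescaling of $A$ and $T_0$, so assume $\sigma_-=1$. Put $\ell=\log\kappa^*$ and $S=\log J_+\in[0,D\ell]$. Define a nonincreasing sequence $\alpha\in[0,\ell]^N$ by
$$\alpha_1+\dots+\alpha_j=\min(j\ell,S).$$
Its last $j$ entries sum to $\max(0,S-(N-j)\ell)$.

At every point, the numbers $\log\sigma_i$ lie in $[0,\ell]$, and their total lies in $[S-k\ell,S]$. Any $j$ of them therefore sum to at most $\min(j\ell,S)$. They also sum to at least
$$\max\big(0,\ S-k\ell-(D-j)\ell\big)=\max\big(0,\ S-(N-j)\ell\big).$$
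Thus (1) holds for $A=\operatorname{diag}(e^{\alpha_i})$, and $\kappa(A)\le\kappa^*$. ∎

**Proof of Theorem 3.** Take $g,g',T,\beta$ from Theorem 1 and put $\tilde h=g/\beta$. Let $\mathbf t(0)=0$, and for $y\ge1$ let $\mathbf t(y)$ be the $y$th coordinate vector divided by $\beta$.

Since $g'\circ T=Ag$, the models $(\mathrm{id},g,\mathbf t)$ and $(T,g',A^{-\top}\mathbf t)$ both have logits $(0,\tilde h(x))$. Both reproduce the true conditional distribution of the label, so both minimize the expected cross-entropy. ∎
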